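# Optimal Rates for Quantum Soft Covering and Privacy Amplification against Separated Laboratories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quantum soft covering and privacy amplification when the quantum systems are divided among laboratories that communicate only classically. The laboratories have perfect quantum memories, and they learn the codebook or the hash function before they measure. We treat $n$ independent sources from a fixed finite list of finite-dimensional ensembles, divided arbitrarily among $m$ laboratories. At every fixed error, we determine the logarithm of the minimal random codebook size and the maximal key length up to $O(\sqrt{n\log 2m})$. The laboratory with the largest quantum discord contributes its Holevo information, and every other laboratory contributes only its accessible information. The rates are the same for one-way LOCC and for separable measurements. The key length is optimal over all hash functions and is attained by random ones. We do not show that 2-universality suffices.

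For irreducibly covariant ensembles, we also find the rates against measurements of entanglement depth $k$. They interpolate linearly between the accessible and the Holevo information. For such ensembles with positive discord and a unique accessible information variance, we obtain the second-order rates when one laboratory is largest by a linear margin. The main tool is a sampling inequality that holds uniformly over product states.

## 1. Introduction

The optimal rates of privacy amplification [1] and quantum soft covering [2] in trace distance are now known with great precision. Shen, Gao and Cheng [3] characterized both tasks by hypothesis testing and derived their second-order expansions. Regula and Tomamichel [4] sharpened the one-shot bounds and extended the converse to all hash functions. Error exponents are studied in [5, 6].

The converse proofs in [3] use a test that is tailored to the hash function or codebook and that acts jointly on all $n$ quantum systems. We ask what happens when the first feature is kept and the second is removed: *if the systems are stored in separate laboratories, how many of the laboratories can profit from knowing the code?*

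Let $n$ independent sites produce a string $X\sim p$ and a product state $\rho^X$ with average $\sigma$. A partition $\pi=\{\pi_1,\dots,\pi_m\}$ assigns the sites to laboratories. Let $\mathsf{Sep}_\pi$ be the cone generated by tensor products of positive semi-definite operators, one for each laboratory. As in [7], we replace the trace distance by

$$
d_\pi(\sigma,S):=\max\{\operatorname{Tr}[T(\sigma-S)]:\ T,\ \mathbb 1-T\in\mathsf{Sep}_\pi\}.
$$

This maximum covers every test that uses local operations and classical communication (LOCC).

In the first task, a function $h$ turns $X$ into a key in $\mathcal Z$. The laboratories receive $h$ and a candidate key. Their advantage in telling the real key from an ideal one is

$$
\Delta_\pi(h):=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}d_\pi(\sigma,S_z),\qquad S_z:=|\mathcal Z|\sum_{x:\,h(x)=z}p(x)\rho^x .
$$

We write $\ell^\varepsilon_\pi$ for the largest $|\mathcal Z|$ for which some $h$ has $\Delta_\pi(h)\le\varepsilon$.

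In the second task, a codebook $\mathcal C$ consists of $M$ independent samples from $p$. We write $M^\varepsilon_\pi$ for the least $M$ such that

$$
\mathbb E_{\mathcal C}\,d_\pi(\sigma,S_{\mathcal C})\le\varepsilon,\qquad S_{\mathcal C}:=\frac1M\sum_{x\in\mathcal C}\rho^x .
$$

For one laboratory these are the error criteria of [3].

Let $\chi_i$ and $a_i$ be the Holevo information and the accessible information of site $i$. The difference $\chi_i-a_i$ is its quantum discord [8]. Measurements fixed in advance give the covering threshold $\sum_i a_i$, and unrestricted measurements give $\sum_i\chi_i$. Each large laboratory, taken alone, attains its Holevo information, so one might expect the second value. Our main result (Theorems 7 and 9) is

$$
\log M^\varepsilon_\pi=R_\pi+O\big(\sqrt{n\log 2m}\big),\qquad
\log\ell^\varepsilon_\pi=H(X)-R_\pi+O\big(\sqrt{n\log 2m}\big),
$$

for sites from a fixed finite list of ensembles, where

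$$
R_\pi:=\sum_{i=1}^n a_i+\max_{j}\sum_{i\in\pi_j}(\chi_i-a_i). \tag{1}
$$

Thus *only one laboratory profits*. At first order, an optimal attack has all the others measure each system on arrival and send it their outcomes.

For example, let each $X_i$ label a uniformly random BB84 state, with neither basis nor bit announced. Against $m$ equal laboratories, the covering rate is $\frac12+\frac1{2m}$ bits per site and the key rate is $\frac32-\frac1{2m}$. Both rates are $1$ against an unrestricted adversary.

Two refinements hold for identical, irreducibly covariant ensembles. Against measurements of entanglement depth $k$, where the partition may depend on the outcome, the threshold is $k\chi+(n-k)a+O(\sqrt{n\log 2n})$ (Theorem 11). For a fixed partition whose largest laboratory holds $k$ sites, Theorem 12 gives

$$
\log M_\pi^\varepsilon=k\chi+(n-k)a-\sqrt{kV+(n-k)W}\;\Phi^{-1}(\varepsilon)+o(\sqrt n).
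$$

Here $V$ is the mutual information variance of [3] and $\Phi$ is the normal distribution function. This expansion assumes that $\chi>a$, that the largest laboratory leads by a linear margin, and that all optimal measurement directions have the same information variance $W$.

The closest earlier work concerns data hiding [9]. Hayden, Leung, Shor and Winter [10] and Hayden, Leung and Smith [11] randomize states against separable measurements using Haar-random unitaries in large dimension. The decoder in [11] already has the form of the attack above. Lupo, Wilde and Lloyd [12] treat random inputs to noisy channels that map the maximally mixed state to the maximally mixed state. Their sufficient rate is the logarithm of the largest local dimension plus a collision term. Liu [13] uses hashing with limited independence against single-qubit adversaries who know the hash function.

These arguments use nets that approximate measurement operators in norm. Such a net charges the full dimension of the largest laboratory, in addition to the information gained from all sites. For BB84 states and two equal laboratories, that accounting gives at least $\frac12+\frac12$ bits per site, which is no better than the unrestricted rate. The true value is $\frac34$. We instead approximate only the outcome probabilities above a given scale, adapting an idea from the learning of quantum states [14, 15]. Fine scales need large nets, but they contribute small summands, and the two effects cancel.

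Section 2 contains the notation and the sampling inequality. Sections 3 and 4 treat privacy amplification and soft covering, Section 5 proves the refinements, and Section 6 lists what remains open.

## 2. Notation and Auxiliary Lemmas

Logarithms are natural unless marked otherwise. Alphabets and dimensions are finite, and $|B|$ is the dimension of the whole quantum system. We may assume that $\sigma$ is invertible and that every letter has positive probability. If $p_{\min}$ is the smallest such probability, then $\rho^x\le\sigma/p_{\min}$ at each site. In asymptotic statements, the site ensembles come from a fixed finite list. The constants $C$ and $O(\cdot)$ depend only on that list and on the fixed error parameters.

We write $\rho_j^x$ and $\sigma_j$ for the states of laboratory $j$. The subscript $-j$ refers to all the other laboratories, and $\mathbb E_x$ is the expectation over $x\sim p$. The accessible information of an ensemble is the maximum of $I(X:Y)$ over measurements with outcome $Y$. The maximum is attained [16].

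We use the hypothesis testing quantities of [3] in the form

$$
e^{-I^\alpha_{\rm h}(X:B)}=\min\ \mathbb E_x\operatorname{Tr}[T_x\sigma],\qquad
e^{H^\alpha_{\rm h}(X|B)}=\min\ \sum_x\operatorname{Tr}[T_x\sigma].
$$

Both minima are over $0\le T_x\le\mathbb 1$ with $\mathbb E_x\operatorname{Tr}[T_x\rho^x]\ge1-\alpha$.

The smooth max-information $I^\xi_{\max}(X:B)$ is the least $\log\gamma\ge0$ for which there are operators satisfying

$$
0\le\tilde\rho^x\le\gamma\sigma,\qquad \operatorname{Tr}\tilde\rho^x\le1,\qquad \mathbb E_x\|\rho^x-\tilde\rho^x\|_1\le\xi .
$$

For a measurement $\{T_y\}$, put $\imath(x;y):=\log(\operatorname{Tr}[T_y\rho^x]/\operatorname{Tr}[T_y\sigma])$. Define

$$
\tau(r):=\sup\Pr[\imath(X;Y)>r],
$$

where the supremum is over all measurements, including entangled ones. We write $\tau_j(r)$ for the same quantity on the sites outside laboratory $j$. If there are no such sites, then $\imath=0$.

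**Lemma 1** (Limited independence [17, Lemma 2.3]). *Let $t\ge4$ be even. Let $Z$ be a sum of $t$-wise independent $[0,1]$-valued variables, with mean $\mu$. For $A>0$,*

$$
\Pr[|Z-\mu|\ge A]\le8\big((t\mu+t^2)/A^2\big)^{t/2}.
$$

For $0<\delta\le1$, the choice $A=\delta\mu+4t/\delta$ has $A^2\ge8(t\mu+t^2)$. Hence

$$
\Pr[Z<(1-\delta)\mu-4t/\delta]\le8e^{-t}. \tag{2}
$$

**Lemma 2** (Smoothing). *For $n$ independent sites and $s,\xi\in(0,1]$,*

$$
I^\xi_{\max}(X:B)\le\sum_i\chi_i+Cns+\frac1s\log\frac8{\xi^2}.
$$

*Proof.* Datta and Renner [18] show the following. If a state satisfies $\rho\le\gamma\sigma+F$ with $F\ge0$, then some subnormalized state $\tilde\rho\le\gamma\sigma$ has $\|\rho-\tilde\rho\|_1\le\sqrt{8\operatorname{Tr}F}$. We use $F_x=(\rho^x-\gamma\sigma)_+$. Data processing for the Petz divergence under the test $\{\rho^x>\gamma\sigma\}$ gives

$$
\operatorname{Tr}F_x\le\gamma^{-s}\operatorname{Tr}[(\rho^x)^{1+s}\sigma^{-s}].
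$$

The function $s\mapsto\log\mathbb E_x\operatorname{Tr}[(\rho^x)^{1+s}\sigma^{-s}]$ is additive over sites. For site $i$ it is smooth, vanishes at $0$, and has derivative $\chi_i$ there. It is therefore at most $s\sum_i\chi_i+Cns^2$. Jensen's inequality completes the proof. ∎

The next lemma is a strong converse for the accessible information. Its tensorization step is a weighted form of the multiplicativity of output norms for entanglement-breaking maps [19].

**Lemma 3** (Measured information tails). *For $n$ independent sites, $s\in(0,1]$ and $r\in\mathbb R$,*

$$
\tau(r)\le\exp\Big\{-\frac s{1+s}\Big(r-\sum_ia_i-Cns\Big)\Big\}.
$$

*Proof.* For $T\ge0$, put $\varphi(T):=(\mathbb E_x(\operatorname{Tr}[T\rho^x])^{1+s})^{1/(1+s)}$. Given a measurement, write $\mu_y=\operatorname{Tr}[T_y\sigma]$ and $L_y(x)=e^{\imath(x;y)}$, so that $\mathbb E_xL_y=1$. The inequalities of Hölder and Markov give

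$$
\Pr[\imath>r]=\sum_y\mu_y\,\mathbb E_x[L_y\mathbf 1\{L_y>e^r\}]\le e^{-rs/(1+s)}\sum_y\varphi(T_y). \tag{3}
$$

At site $i$, let $g(F)$ be the supremum of $\sum_y\varphi(T_y)$ over decompositions $F=\sum_yT_y$ with $T_y\ge0$. This function is finite, positively homogeneous and concave. Let $\Omega_i$ be a supergradient at $\mathbb 1$. Homogeneity gives $\operatorname{Tr}\Omega_i=g(\mathbb 1)$ and

$$
\varphi(T)\le\operatorname{Tr}[T\Omega_i]\qquad\text{for all }T\ge0.
$$

In particular, $\Omega_i\ge0$. Taylor's theorem gives $u^{1+s}\le u+su\log u+Cs^2$ for $0\le u\le1/p_{\min}$. By Jensen's inequality,

$$
(\operatorname{Tr}\Omega_i)^{1+s}\le\sup\sum_y\mu_y\,\mathbb E_xL_y^{1+s}\le1+sa_i+Cs^2 .
$$

Now let $T\ge0$ act on all sites. Contracting $T$ with positive operators on all sites but one leaves a positive operator. We may therefore apply the single-site inequality to $x_1,\dots,x_n$ in turn, which gives $\varphi(T)\le\operatorname{Tr}[T\bigotimes_i\Omega_i]$. The last sum in (3) is thus at most $\prod_i\operatorname{Tr}\Omega_i$. ∎

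We next describe a state by the list of corrections needed to learn it, as in Aaronson [14]. The update rule and potential function are those of matrix multiplicative weights [15, 20]. It is essential below that the bound depends on $1/\beta$ only linearly.

**Lemma 4** (Nets with relative accuracy). *Let $0\le E^x\le\mathbb 1$, $x\in\mathcal X$, act on $\mathbb C^d$, and let $\beta,\eta\in(0,1]$. There is a set $\mathcal N$ of states with*

$$
\log|\mathcal N|\le\frac{6\log d}{\beta\eta^2}\log(2|\mathcal X|+1)
$$

*and the following property. For every state $\psi$ there is $\omega\in\mathcal N$ such that, for every $x$, the numbers $u=\operatorname{Tr}[\psi E^x]$ and $\hat u=\operatorname{Tr}[\omega E^x]$ satisfy*

$$
\max\{u,\hat u\}\ge\beta\quad\Longrightarrow\quad e^{-\eta}u\le\hat u\le e^\eta u. \tag{4}
$$

*Proof.* Start from $\omega=\mathbb 1/d$. While (4) fails for some $x$, replace $\omega$ by the state $\omega'\propto\exp(\log\omega+\vartheta E^x)$. Here $\vartheta=\eta$ if $u>\hat u$, and $\vartheta=-\eta$ otherwise. The Golden–Thompson inequality and $e^{\vartheta E^x}\le\mathbb 1+(e^\vartheta-1)E^x$ bound the drop in relative entropy:

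$$
D(\psi\|\omega)-D(\psi\|\omega')=\vartheta u-\log\operatorname{Tr}e^{\log\omega+\vartheta E^x}\ge\vartheta u-(e^\vartheta-1)\hat u .
$$

If $u>e^\eta\hat u$ and $u\ge\beta$, the drop is at least $\beta(\eta-1+e^{-\eta})$. If $\hat u>e^\eta u$ and $\hat u\ge\beta$, it is at least $\beta e^{-\eta}(e^\eta-1-\eta)$. Both bounds are at least $\beta\eta^2/6$.

The relative entropy starts at no more than $\log d$ and stays nonnegative. So the procedure stops within $6\log d/(\beta\eta^2)$ steps. Each step is specified by a letter and a sign. Let $\mathcal N$ consist of all states reachable within that many steps. ∎

To handle both tasks together, we use the following notion. Random weights $w_x\ge0$ form an *$(M,t)$-sample on $\mathcal X_0\subseteq\mathcal X$* if two conditions hold:

- $\mathbb Ew_x=p(x)$ for every $x\in\mathcal X$.
- For every $f:\mathcal X\to[0,1]$ vanishing outside $\mathcal X_0$, the variable $Mw(f)$ is a sum of $t$-wise independent $[0,1]$-valued variables. Here $w(f):=\sum_xw_xf(x)$.

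**Lemma 5** (Uniform sampling over product states). *Let $0\le G_j^x\le\gamma_j\mathbb 1$ act on laboratory $j$, where $0<\gamma_j\le\gamma$ and $\gamma\ge1$. For $\delta,\zeta\in(0,\frac13]$, put*

$$
J=\Big\lceil\log_2\frac{2m\gamma}\delta\Big\rceil,\qquad
q=2\Big\lceil\frac{6m^2}{\delta^2}\log|B|\,\log(2|\mathcal X|+1)+\log\frac{16}\zeta\Big\rceil,
$$

$$
K=32(J+1)q/\delta^2,\qquad t=2^Jq .
$$

*Let $w$ be an $(M,t)$-sample on $\mathcal X_0$, and let $0<N\le M/K$. For states $\psi_1,\dots,\psi_m$, write*

$$
L_j(x)=\operatorname{Tr}[\psi_jG_j^x],\qquad L=\prod_jL_j,\qquad L_{-j}=\prod_{j'\ne j}L_{j'}.
$$

*With probability at least $1-\zeta$, all choices of these states simultaneously satisfy*

$$
w(L)\ge(1-3\delta)\,\mathbb E_x[L\mathbf 1_{\mathcal X_0}]-\delta-\frac\delta m\sum_j\mathbb E_xL_{-j}-\sum_j\mathbb E_x\big[L\,\mathbf 1\{\gamma_jL_{-j}>N\}\big]. \tag{5}
$$

The condition $\gamma_jL_{-j}\le N$ is the origin of (1). It involves an operator bound for one laboratory at a time, and only measured quantities for the rest.

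*Proof.* Put $u_j=L_j/\gamma_j\in[0,1]$ and $u_*=\min_ju_j$. Define

$$
\mathcal G:=\{x\in\mathcal X_0:\ L_j(x)\ge\delta/m\ \text{ and }\ \gamma_jL_{-j}(x)\le N\ \text{ for all }j\}.
$$

On $\mathcal G$ we have $u_*\ge2^{1-J}$ and $L\le Nu_*$. Since $L\mathbf 1\{L_j<\delta/m\}\le(\delta/m)L_{-j}$, it suffices to prove

$$
w(L)\ge(1-3\delta)\,\mathbb E_x[L\mathbf 1_{\mathcal G}]-\delta. \tag{6}
$$

*Step 1: decomposition by scale.* For each $j$ and each $b\in\{0,\dots,J\}$, apply Lemma 4 to $E^x=G_j^x/\gamma_j$ with $\eta=\delta/m$ and $\beta=2^{-b}$. Let $\hat u_{j,b}$ be the resulting approximation of $u_j$, and put $\hat L_b=\prod_j\gamma_j\hat u_{j,b}$. Let $b(x)$ be the least $b\le J$ with $\min_j\hat u_{j,b}(x)\ge2^{-b}$, or $\infty$ if there is none. Property (4) and $e^\eta\le2$ give, for $b\le J$:

- (i) if $b(x)=b$, then $e^{-\delta}L(x)\le\hat L_b(x)\le e^\delta L(x)$;
- (ii) if $u_*(x)\ge2^{1-b}$, then $b(x)\le b$.

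Let $x\in\mathcal G$. By (ii), $b:=b(x)$ is finite. We also have $u_*(x)\le2^{2-b}$. This is trivial for $b=0$, and otherwise follows from (ii) at level $b-1$. Together with (i), it gives $\hat L_b(x)\le8N2^{-b}$.

Consequently the functions

$$
f_b(x):=\hat L_b(x)\,\mathbf 1\{x\in\mathcal X_0,\ b(x)=b,\ \hat L_b(x)\le8N2^{-b}\}
$$

have disjoint supports and satisfy

$$
e^{-\delta}L\,\mathbf 1_{\mathcal G}\le\sum_{b=0}^Jf_b\le e^\delta L. \tag{7}
$$

*Step 2: counting.* The function $f_b$ is determined by the net points at levels $0,\dots,b$. As the states vary, it ranges over a deterministic family $\mathcal F_b$ with

$$
\log|\mathcal F_b|\le2^b\,\frac{12m^2}{\delta^2}\log|B|\,\log(2|\mathcal X|+1)\le2^b\Big(q-\log\frac{16}\zeta\Big).
$$

*Step 3: concentration.* Each $f\in\mathcal F_b$ is bounded by $8N2^{-b}$. Apply (2) to $Mw(f)/(8N2^{-b})$, with $2^bq$ in place of $t$. Except with probability $8e^{-2^bq}$,

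$$
w(f)\ge(1-\delta)\mathbb E_xf-\frac{32qN}{\delta M}\ge(1-\delta)\mathbb E_xf-\frac\delta{J+1}.
$$

The total failure probability over all $b$ and $f$ is at most $8\sum_{b\ge0}(\zeta/16)^{2^b}\le\zeta$. Sum over $b$, and use (7) and $(1-\delta)e^{-2\delta}\ge1-3\delta$. This gives (6). ∎

## 3. Privacy Amplification against Separated Laboratories

Fix $0<\delta\le\frac13$, and let $\log\gamma_j:=I_{\max}^{\delta/m^2}(X_{\pi_j}:B_{\pi_j})$. Take $K$ and $t$ from Lemma 5 with $\gamma=\max_j\gamma_j$ and $\zeta=\delta$. For $M>0$, define

$$
\mathcal E_\delta(M):=10\delta+\sum_{j=1}^m\tau_j\Big(\log\frac{\delta M}{mK\gamma_j}\Big).
$$

**Theorem 6** (One-shot bounds for privacy amplification). *Suppose the laboratories hold independent ensembles.*

*(a) If the values of $h$ are uniform and $t$-wise independent, then for every $M>0$,*

$$
\mathbb E_h\Delta_\pi(h)\le\mathcal E_\delta(M)+\Pr\big[p(X)>1/(M|\mathcal Z|)\big].
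$$

*(b) Let $Y$ be the outcomes of fixed local measurements outside laboratory $j$. For every $h$, $\alpha\in[0,1)$ and $c>0$,*

$$
\Delta_\pi(h)\ge1-\alpha-c-\frac1{c|\mathcal Z|}\,e^{H^\alpha_{\rm h}(X|B_{\pi_j}Y)} .
$$

*This advantage is achieved by one-way LOCC.*

For many sites, the two bounds meet.

**Theorem 7** (Optimal key length). *Let $0<\varepsilon<1$. For $n$ independent sites from a fixed finite list, and every partition $\pi$ into $m$ laboratories,*

$$
\log\ell_\pi^\varepsilon=H(X)-R_\pi+O\big(\sqrt{n\log2m}\big).
$$

*The same holds for any class of tests between one-way LOCC and separable tests. If no laboratory has more than $k$ sites, then $t$-wise independent hashing with $t=O(n^5p_{\min}^{-k})$ attains this expansion.*

*Proof.* Take $\delta=\varepsilon/12$ and $s=\sqrt{\log(2m)/n}\le1$. Lemma 2 gives

$$
\log\gamma_j\le\sum_{i\in\pi_j}\chi_i+O\big(\sqrt{n\log2m}\big).
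$$

Lemma 3 gives $\tau_j(r)\le\delta/m$ once $r\ge\sum_{i\notin\pi_j}a_i+C\sqrt{n\log2m}$. Also $\gamma_j\le p_{\min}^{-k}$, so $K=O(n^5)$ and $t=O(n^5p_{\min}^{-k})$. For a suitable constant $C_1$, it follows that

$$
\log M\ge R_\pi+C_1\sqrt{n\log2m}\quad\Longrightarrow\quad\mathcal E_\delta(M)\le11\delta. \tag{8}
$$

By Chebyshev's inequality, $p(X)\le e^{-H(X)+C\sqrt n}$ with probability at least $1-\delta$. Take the least $M$ allowed in (8), and set

$$
|\mathcal Z|=\big\lfloor e^{H(X)-C\sqrt n}/M\big\rfloor .
$$

Theorem 6(a) then gives error at most $\varepsilon$. If this integer is zero, the lower bound is trivial, since $\ell_\pi^\varepsilon\ge1$.

For the upper bound, let $j$ attain the maximum in (1). Measure each site outside $\pi_j$ so as to attain $a_i$. Then $I(X:B_{\pi_j}Y)=R_\pi$, and the resulting state is a product of factors of boundedly many kinds. Apply the expansion of the hypothesis testing divergence [21, 22] to each kind, dividing the error $\alpha$ equally among them. The product of the resulting tests shows, for fixed $\alpha>0$, that

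$$
\begin{aligned}
I^\alpha_{\rm h}(X:B_{\pi_j}Y)&\ge R_\pi-O(\sqrt n),\\
H^\alpha_{\rm h}(X|B_{\pi_j}Y)&\le H(X)-R_\pi+O(\sqrt n).
\end{aligned} \tag{9}
$$

Theorem 6(b) with $\alpha=c=(1-\varepsilon)/3$ now gives $\log|\mathcal Z|\le H(X)-R_\pi+O(\sqrt n)$. ∎

### 3.1. Direct Bound

*Proof of Theorem 6(a).* We claim that, for every $(M,t)$-sample $w$ on $\mathcal X_0$, the operator $S=\sum_xw_x\rho^x$ satisfies

$$
\mathbb E\,d_\pi(\sigma,S)\le\mathcal E_\delta(M)+p(\mathcal X_0^{\rm c}). \tag{10}
$$

For fixed $z$, the weights $w_x=|\mathcal Z|p(x)\mathbf 1\{h(x)=z\}$ form such a sample on $\mathcal X_0=\{x:p(x)\le1/(M|\mathcal Z|)\}$. Averaging (10) over $z$ therefore proves part (a).

To prove (10), let $\tilde\rho_j^x\le\gamma_j\sigma_j$ be the smoothed operators that define $\gamma_j$. Put

$$
\tilde\rho^x=\bigotimes_j\tilde\rho_j^x,\qquad \tilde S=\sum_xw_x\tilde\rho^x,\qquad \xi=\delta/m.
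$$

Replacing one factor at a time gives $\mathbb E_x\|\rho^x-\tilde\rho^x\|_1\le\xi$. The same bound holds with laboratory $j$ omitted. In particular, $\mathbb E\|S-\tilde S\|_1\le\delta$.

Apply Lemma 5 with $G_j^x=\sigma_j^{-1/2}\tilde\rho_j^x\sigma_j^{-1/2}$ and $N=M/K$, and suppose its conclusion holds. Let $T=\sum_yT_y\le\mathbb 1$, with nonzero positive terms $T_y=\bigotimes_jT_{y,j}$. The test may depend on $w$. Set

$$
\mu_y=\operatorname{Tr}[T_y\sigma],\qquad \psi_{y,j}=\frac{\sigma_j^{1/2}T_{y,j}\sigma_j^{1/2}}{\operatorname{Tr}[T_{y,j}\sigma_j]} .
$$

The associated functions $L^y$ satisfy $\mu_yL^y(x)=\operatorname{Tr}[T_y\tilde\rho^x]$. Moreover,

$$
\sum_y\mu_y\le1,\qquad \sum_y\mu_y\mathbb E_xL^y_{-j}=\mathbb E_x\operatorname{Tr}[T(\sigma_j\otimes\tilde\rho^x_{-j})]\le1 .
$$

Multiplying (5) by $\mu_y$ and summing over $y$ gives

$$
\operatorname{Tr}[T\tilde S]\ge\operatorname{Tr}[T\sigma]-p(\mathcal X_0^{\rm c})-6\delta-\sum_jU_j, \tag{11}
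$$

where $U_j:=\sum_y\mu_y\mathbb E_x[L^y\mathbf 1\{\gamma_jL^y_{-j}>N\}]$.

The indicator in $U_j$ does not involve the letters of laboratory $j$. By independence, we can average over those letters first. This leaves the operators

$$
T'_y:=\operatorname{Tr}\big[T_{y,j}\,\mathbb E_x\tilde\rho_j^x\big]\,T_{y,-j}.
$$

They sum to at most $\mathbb 1$, so they are part of a measurement on the other laboratories. Define three subprobability distributions of $(x_{-j},y)$:

$$
P=p(x_{-j})\operatorname{Tr}[T'_y\rho^x_{-j}],\qquad
\tilde P=p(x_{-j})\operatorname{Tr}[T'_y\tilde\rho^x_{-j}],\qquad
Q=p(x_{-j})\operatorname{Tr}[T'_y\sigma_{-j}].
$$

The event $\mathcal A=\{\tilde P>(N/\gamma_j)Q\}$ has $\tilde P(\mathcal A)=U_j$ and $Q(\mathcal A)\le\gamma_j/N$. Put $e^r=\xi N/\gamma_j$, and split $\mathcal A$ according to whether $P>e^rQ$. Then

$$
U_j\le\xi+P(\mathcal A)\le\xi+\tau_j(r)+e^rQ(\mathcal A)\le2\xi+\tau_j\Big(\log\frac{\delta M}{mK\gamma_j}\Big).
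$$

The terms $2\xi$ add $2\delta$ to the loss in (11). Replacing $\tilde S$ by $S$ costs at most $\delta$ in expectation. The failure event of Lemma 5 costs at most another $\delta$, since $d_\pi(\sigma,S)\le1$. This proves (10). ∎

### 3.2. Converse Bound

Bounds of this kind appear in [3, 4]. We include a short proof.

*Proof of Theorem 6(b).* In this proof, $\rho^x$, $\sigma$ and $S_z$ denote the operators on $B_{\pi_j}Y$ after the measurements. Let the tests $T_x$ attain $H^\alpha_{\rm h}$. We may take them diagonal in $Y$. Put

$$
F_z=\sum_{x:\,h(x)=z}T_x,\qquad\Pi_z=F_z(F_z+c\mathbb 1)^{-1}.
$$

Laboratory $j$ can perform the test $\Pi_z$ after receiving $Y$. The function $u\mapsto u/(u+c)$ is operator monotone, so $\Pi_z\ge T_x/(1+c)$ whenever $h(x)=z$. Also $\Pi_z\le F_z/c$. Since $\sum_z\operatorname{Tr}[S_z-\sigma]=0$, the tests $\mathbb 1-\Pi_z$ give

$$
\Delta_\pi(h)\ge\frac1{|\mathcal Z|}\sum_z\operatorname{Tr}[\Pi_z(S_z-\sigma)]\ge\frac{1-\alpha}{1+c}-\frac1{c|\mathcal Z|}\sum_x\operatorname{Tr}[T_x\sigma].
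$$

Finally, $(1-\alpha)/(1+c)\ge1-\alpha-c$. ∎

## 4. Quantum Soft Covering

We keep the notation of Section 3.

**Theorem 8** (One-shot bounds for soft covering). *For independent laboratories and a random codebook of size $M$, with $j,Y,\alpha,c$ as in Theorem 6(b),*

$$
1-\alpha-c-\frac Mc\,e^{-I^\alpha_{\rm h}(X:B_{\pi_j}Y)}\le\mathbb E_{\mathcal C}\,d_\pi(\sigma,S_{\mathcal C})\le\mathcal E_\delta(M).
$$

*The lower bound is achieved by one-way LOCC.*

**Theorem 9** (Optimal random codebook size). *Under the assumptions of Theorem 7, and for the same classes of tests,*

$$
R_\pi-O(\sqrt n)\le\log M_\pi^\varepsilon\le R_\pi+O\big(\sqrt{n\log2m}\big).
$$

*Proof.* Insert (8) and (9) into Theorem 8, with $\delta=\varepsilon/12$ and $\alpha=c=(1-\varepsilon)/3$. ∎

The same threshold governs the decoding of random codes by separated receivers.

**Proposition 10** (Decoding random codes). *Under the same assumptions, there is a constant $C$ with the following properties.*

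*(a) If $\log M\ge R_\pi+C\sqrt{n\log2m}$, every separable decoder, chosen with knowledge of $\mathcal C$, has expected success probability at most $\varepsilon$.*

*(b) If $\log M\le R_\pi-C\sqrt n$, a one-way LOCC decoder has expected error probability at most $\varepsilon$.*

*Proof.* For (a), split the messages into $g=\lceil4/\varepsilon\rceil$ nearly equal groups, with subcodebooks $\mathcal C_l$. Let $T_l$ be the sum of the decoding operators of group $l$. Both $T_l$ and $\mathbb 1-T_l$ are separable. The success probability is therefore at most

$$
\sum_l\frac{|\mathcal C_l|}M\operatorname{Tr}[T_lS_{\mathcal C_l}]\le\frac2g+\sum_l\frac{|\mathcal C_l|}M\,d_\pi(\sigma,S_{\mathcal C_l}).
$$

For large $C$, Theorem 8 and (8) bound each expected distance by $\varepsilon/2$.

For (b), the random coding bound of Hayashi and Nagaoka [23] gives expected error at most $2\alpha+4Me^{-I^\alpha_{\rm h}(X:B_{\pi_j}Y)}$. Apply (9) with $\alpha=\varepsilon/4$. ∎

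### 4.1. Direct Bound

Let $w_x$ be the fraction of codewords equal to $x$. The codewords are independent, so $w$ is an $(M,t)$-sample on all of $\mathcal X$, for every $t$. The upper bound in Theorem 8 is then (10). ∎

### 4.2. Converse Bound

Let the tests $T_x$ attain $I^\alpha_{\rm h}(X:B_{\pi_j}Y)$. Put $F=\sum_{x\in\mathcal C}T_x$ and $\Pi=F(F+c\mathbb 1)^{-1}$. The two operator inequalities of Section 3.2 give

$$
\mathbb E_{\mathcal C}\operatorname{Tr}[\Pi S_{\mathcal C}]\ge\frac{1-\alpha}{1+c},\qquad
\mathbb E_{\mathcal C}\operatorname{Tr}[\Pi\sigma]\le\frac Mc\,\mathbb E_x\operatorname{Tr}[T_x\sigma].
$$

Subtracting proves the lower bound in Theorem 8. ∎

## 5. Entanglement Depth and Second-Order Rates

A test has *entanglement depth at most $k$* if both $T$ and $\mathbb 1-T$ lie in $\sum_\pi\mathsf{Sep}_\pi$. The sum is over all partitions whose blocks have at most $k$ sites. This class lets the adversary choose the groups adaptively. Let $M_k^\varepsilon$ and $\ell_k^\varepsilon$ be the corresponding operational quantities.

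An ensemble on $\mathbb C^d$ is *irreducibly covariant* if $p$ is uniform and a finite irreducible group of unitaries acts transitively on the letters, with $\rho^{gx}=g\rho^xg^\dagger$. Then $\sigma=\mathbb 1/d$. For a state $\psi$ on one site, define

$$
P_\psi(x):=d\,p(x)\operatorname{Tr}[\psi\rho^x],\qquad
f(\psi):=D(P_\psi\|p),\qquad
v(\psi):=\operatorname{Var}_{P_\psi}\log\frac{P_\psi}p .
$$

The mutual information of any measurement is an average of values of $f$. The rescaled orbit of $\psi$ is a measurement with mutual information $f(\psi)$. Hence $a=\max f$, as in [16]. We also put $V:=\operatorname{Tr}[\rho^x(\log(d\rho^x)-\chi)^2]$, which does not depend on $x$.

**Theorem 11** (Bounded entanglement depth). *Let the sites be independent and identical. Let $1\le k\le n$ and $0<\varepsilon<1$, and let $R$ denote either $\log M_k^\varepsilon$ or $H(X)-\log\ell_k^\varepsilon$.*

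*(a) For every ensemble,*

$$
na-O(\sqrt n)\le R\le na+k\log(1/p_{\min})+O\big(\sqrt{n\log2n}\big).
$$

*In particular, $R/n\to a$ whenever $k=o(n)$.*

*(b) For an irreducibly covariant ensemble,*

$$
R=k\chi+(n-k)a+O\big(\sqrt{n\log2n}\big).
$$

**Theorem 12** (Second-order rates). *Let all sites independently carry the same irreducibly covariant ensemble, with $\chi>a$. Suppose that $v$ takes the same value $W$ at every maximizer of $f$. Let laboratory $1$ hold $k$ sites, with $k/n\to\theta>0$. Let every other laboratory hold at most $k-c_0n$ sites, for a fixed $c_0>0$. For $0<\varepsilon<1$, both $\log M_\pi^\varepsilon$ and $H(X)-\log\ell_\pi^\varepsilon$ equal*

$$
k\chi+(n-k)a-\sqrt{kV+(n-k)W}\;\Phi^{-1}(\varepsilon)+o(\sqrt n).
$$

*Remark 5.1.* The four BB84 states are covariant under the group generated by the Pauli $Z$ and Hadamard matrices. If $\psi$ has Bloch vector $(b_1,b_2,b_3)$, then

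$$
f(\psi)=\frac12\sum_{l\ge1}\frac{b_1^{2l}+b_3^{2l}}{2l(2l-1)}\le\frac12\log2 .
$$

Equality holds exactly at the four BB84 states. Thus $\chi=\log2$, $a=\frac12\log2$, $V=0$ and $W=\frac14(\log2)^2$. For the partitions in Theorem 12,

$$
\log_2\ell_\pi^\varepsilon=\frac{3n-k}2+\frac{\sqrt{n-k}}2\,\Phi^{-1}(\varepsilon)+o(\sqrt n).
$$

### 5.1. Direct Bound

In each proof below, we bound the expected distance for a sample with parameter $M$. The covering statement then follows as in Section 4.1. The key length follows as in Theorem 7, with a fully random $h$. When $p$ is uniform, we take $\mathcal X_0=\mathcal X$ and $|\mathcal Z|=\lfloor|\mathcal X|/M\rfloor$, so no term of order $\sqrt n$ is lost.

*Proof of achievability in Theorem 11(a).* Let $\delta=\varepsilon/12$. Apply Lemma 5 to each of the at most $n^n$ admissible partitions, with

$$
\zeta=\delta n^{-n},\qquad G_j^x=\sigma_j^{-1/2}\rho_j^x\sigma_j^{-1/2},\qquad\gamma_j=\gamma=p_{\min}^{-k}.
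$$

We can use one value of $N$ for all partitions, with $M/N$ polynomial in $n$. With probability at least $1-\delta$, inequality (5) holds for all of them.

Here $\mathbb E_xL_j=1$. Put $r=\log(\delta N/(n\gamma))$. If $\gamma L_{-j}>N$, then $L>e^r$ or $L_j<\delta/n$. The last sum in (5) is therefore at most $n\,\mathbb E_x[L\mathbf 1\{L>e^r\}]+\delta$. Summing over the product terms of a test, as in Section 3.1, gives

$$
\operatorname{Tr}[T(\sigma-S)]\le6\delta+p(\mathcal X_0^{\rm c})+n\tau(r).
$$

By Lemma 3, $n\tau(r)\le\delta$ when $r\ge na+C\sqrt{n\log2n}$. ∎

The covariant case rests on two consequences of Schur's lemma for the product group.

First, consider a block of $n_j$ sites. Write $d^{n_j}\rho_j^x=\sum_\lambda\lambda P_\lambda^x$, summing over the positive eigenvalues. These do not depend on $x$, and there are at most $\nu:=(n+1)^d$ of them. We have

$$
\mathbb E_x[\lambda P_\lambda^x]=\Pr[\Lambda_j=\lambda]\,\mathbb 1, \tag{12}
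$$

where $\log\Lambda_j$ is a sum of $n_j$ bounded i.i.d. variables with mean $\chi$ and variance $V$. Define

$$
\log\gamma_j=n_j\chi+C\sqrt{n\log2n},\qquad G_j^x=\sum_{\lambda\le\gamma_j}\lambda P_\lambda^x\le d^{n_j}\rho_j^x. \tag{13}
$$

For large $C$, Hoeffding's inequality gives $(1-n^{-2})\mathbb 1\le\mathbb E_xG_j^x\le\mathbb 1$.

Second, put $\bar L_j(x)=d^{n_j}\operatorname{Tr}[\psi_j\rho_j^x]$, so that $\bar L_j\ge L_j$. Define $\bar L$ and $\bar L_{-j}$ as the corresponding products. The rescaled orbit of $\bigotimes_{j'\ne j}\psi_{j'}$ is a measurement, and so

$$
\mathbb E_x\big[\bar L_{-j}\mathbf 1\{\bar L_{-j}>e^r\}\big]\le\tau_j(r). \tag{14}
$$

Each product term of a test satisfies $\operatorname{Tr}[T_yS]=\operatorname{Tr}[T_y\sigma]\,w(\bar L^y)$. A uniform bound $w(\bar L)\ge1-\varepsilon'$ therefore implies $\operatorname{Tr}[T(\sigma-S)]\le\varepsilon'$.

*Proof of achievability in Theorem 11(b).* Apply Lemma 5 to all admissible partitions as in part (a), now with the operators (13). By (14), with probability at least $1-\delta$, every product state across an admissible partition satisfies

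$$
w(\bar L)\ge w(L)\ge1-\frac1n-5\delta-\sum_j\tau_j\big(\log(N/\gamma_j)\big).
$$

Since $n_j\le k$ and $a\le\chi$, we have $n_j\chi+(n-n_j)a\le k\chi+(n-k)a$. Lemma 3 bounds the sum by $\delta$ once

$$
\log N\ge k\chi+(n-k)a+C\sqrt{n\log2n},
$$

with a larger constant $C$. This proves the claim for large $n$. The remaining values of $n$ are absorbed into the constant, by part (a). ∎

*Proof of achievability in Theorem 12.* Put $\bar V=\theta V+(1-\theta)W$. Fix $u>-\sqrt{\bar V}\,\Phi^{-1}(\varepsilon)$, and let $\log N=k\chi+(n-k)a+u\sqrt n$.

Apply Lemma 5 once for each eigenvalue $\lambda$ of laboratory $1$. Use $G_1^x=\lambda P_\lambda^x$ and $\gamma_1=\lambda$, the operators (13) for $j\ge2$, and $\delta=\zeta=1/(n\nu)$. This requires only $\log M=\log N+O(\log n)$. Add the resulting inequalities, and use (12) and (14). With probability at least $1-1/n$, uniformly over product states,

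$$
w(\bar L)\ge1-O(1/n)-\Pr\big[\Lambda_1\bar L_{-1}(X')>N\big]-\nu\sum_{j\ge2}\tau_j\big(\log(N/\gamma_j)\big). \tag{15}
$$

Here $X'$ is a string on the $n-k$ sites outside laboratory $1$. It has distribution $p\,\bar L_{-1}$ and is independent of $\Lambda_1$.

For $j\ge2$,

$$
\log(N/\gamma_j)-(n-n_j)a\ge c_0n(\chi-a)-o(n).
$$

By Lemma 3 with a small fixed $s$, the last term of (15) vanishes exponentially.

It remains to bound the probability in (15). We use a martingale decomposition, as in the uncertainty relation of [24]. Let $\psi$ be any state on the $n-k$ sites, depending arbitrarily on $n$. Given $X'_1,\dots,X'_{i-1}$, the letter $X'_i$ has distribution $P_{\phi_i}$, where $\phi_i$ is the state proportional to

$$
\operatorname{Tr}_{\ne i}\big[\psi\,(\rho^{X'_1}\otimes\dots\otimes\rho^{X'_{i-1}}\otimes\mathbb 1)\big].
$$

The chain rule gives

$$
\log\bar L_{-1}(X')=(n-k)a-\sum_ig_i+\sum_iZ_i .
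$$

Here $g_i=a-f(\phi_i)\ge0$ is determined by the past. The $Z_i$ are martingale differences with conditional variances $v(\phi_i)$ and uniformly bounded conditional third absolute moments.

The functions $f$ and $v$ are continuous on a compact set. So for each $\eta>0$ there is $C_\eta$ with

$$
|v-W|\le\eta+C_\eta(a-f).
$$

Let $Z_i'=Z_i$ as long as $g_1+\dots+g_i\le n^{3/4}$. After that, let the $Z_i'$ be independent centered normal variables of variance $W$. The conditional variances of the $Z_i'$ sum to $(n-k)W$, up to an error of at most $\eta n+C_\eta n^{3/4}$. Since $\eta$ is arbitrary, the martingale central limit theorem [25] shows that $n^{-1/2}\sum_iZ_i'$ converges to a centered normal law of variance $(1-\theta)W$.

By Chebyshev's inequality, $\sum_i(Z_i-Z_i')\le n^{3/4}$ with probability $1-o(1)$. The two sequences differ only if $\sum_ig_i>n^{3/4}$. Hence, with probability $1-o(1)$,

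$$
\log\bar L_{-1}(X')\le(n-k)a+\sum_iZ_i' .
$$

Now add the independent sum $\log\Lambda_1$. The probability in (15) has upper limit at most $\Pr[\sqrt{\bar V}\,Z\ge u]<\varepsilon$, where $Z$ is standard normal. The sequence of states was arbitrary, so this bound is uniform. Letting $u$ decrease to $-\sqrt{\bar V}\,\Phi^{-1}(\varepsilon)$ completes the proof. ∎

### 5.2. Converse Bound

*Proof of the converse in Theorem 11.* Take the partition with one block of $k$ sites and $n-k$ singletons. Its separable tests have depth at most $k$. The converse bounds proved for Theorems 7 and 9 give $R\ge k\chi+(n-k)a-O(\sqrt n)$ for every ensemble. ∎

*Proof of the converse in Theorem 12.* Measure each site outside laboratory $1$ with the orbit of a maximizer of $f$. The resulting information density $\imath$ is a sum of $n-k$ i.i.d. variables with mean $a$ and variance $W$. Fix $u<-\sqrt{\bar V}\,\Phi^{-1}(\varepsilon)$, and put

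$$
r=k\chi+(n-k)a+u\sqrt n,\qquad
T_x=\sum_{\lambda,y:\ \log\lambda+\imath(x;y)>r}P_\lambda^x\otimes|y\rangle\langle y| .
$$

Each $T_x$ accepts the average state with probability at most $e^{-r}$. On average over $x$, it accepts the state of $x$ with probability $\Pr[\log\Lambda_1+\imath>r]$. By the central limit theorem, this probability tends to a value above $\varepsilon$.

Apply Theorems 6(b) and 8 with $c=1/n$. For large $n$, the error exceeds $\varepsilon$ whenever $|\mathcal X|/|\mathcal Z|$, respectively $M$, is at most $e^r/n^2$. Letting $u$ increase to $-\sqrt{\bar V}\,\Phi^{-1}(\varepsilon)$ completes the proof. ∎

## 6. Conclusions

The works [3–6] refine the rates of both tasks for an observer who can make any measurement. We have restricted the observer, and found a single-letter answer for independent sources: the threshold is the total accessible information plus the largest discord of one laboratory. Neither two-way communication nor general separable measurements improve on this at first order.

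Three questions remain open.

1. The results of [3] hold for every strongly 2-universal family. Our proof needs polynomial independence for laboratories of $O(\log n)$ sites, and exponential independence for laboratories of linear size. We do not know whether pairwise independence attains (1).
2. We have not determined the second-order term for general ensembles, or when two laboratories tie in (1).
3. Lemma 5 does not need independent sources, but our evaluation of its last term does. The optimal rates for laboratories that observe correlated sources are not determined here.
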